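# No-Arbitrage Forces Homogeneous or Polynomial Structure in Dynamic Factor Models with Individual Indices

Claude

*Autonomous unpublished manuscript*

## Abstract

A flexible way to model a large dynamic covariance matrix is to let the intercept and factor loadings of each asset be unknown functions of its own linear index of the state. The assets are then assumed to fall into a few groups. We show that absence of arbitrage sharply limits how many groups there can be. Suppose there are $k$ pervasive factors, the curves are continuously differentiable, and assets are sampled from a population. Let $\nu$ be the risk-neutral mean of the factors. If $1,\nu_1,\dots,\nu_k$ satisfy no linear identity with polynomial coefficients on any open set, then at each state the assets with nonzero curves have at most $k(k+1)/2$ distinct indices. This bound is attained. With no condition on $\nu$, the same bound holds locally for the assets that are not generated by polynomial curves. If instead the indices are dispersed, for example if their law has no atoms, then $\nu$ is rational, of degree at most $k(k-1)/2$, on the whole convex state space. In that case, under a regular design and with more derivatives than state variables, $\nu$ can be estimated at the parametric rate $(np)^{-1/2}$ from $p\le n$ assets and $n$ periods, even at states that are never observed.

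## 1 Introduction

### 1.1 Motivation

Allocating wealth over many assets requires a model for the conditional mean and covariance matrix of returns that is both flexible and estimable. Guo, Box and Zhang (2017) took intercepts and factor loadings to be unknown functions of one linear index of the state. Ke, Lian and Zhang (2022) observed that a shared index can be badly misspecified. They gave each asset its own index, and regained parsimony by assuming that index coefficients and curves take finitely many distinct values.

Assumptions of this kind support a large literature. See Bonhomme and Manresa (2015), Ke, Fan and Wu (2015), Su, Shi and Phillips (2016), and Lian, Qiao and Zhang (2021). In these papers the group structure is a hypothesis, which leaves two questions open. Why should a market with thousands of assets contain only a few indices? And what can be learned if it contains many?

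We answer both from a requirement natural to any model used for mean–variance allocation: Sharpe ratios should not diverge as assets are added. Outside an explicit algebraic case, this requirement implies that there are few indices, at most six in a three-factor model. When the indices are too dispersed for that, the pricing function must be rational, and the nonparametric model becomes parametric in its pricing component. Thus heterogeneity of the indices makes prices easier to estimate.

Our starting point is the arbitrage pricing theory of Ross (1976) and Chamberlain and Rothschild (1983), in the form used by Gagliardini, Ossola and Scaillet (2016). Gibbons and Ferson (1985) derived restrictions for constant loadings and linear expected returns. Gorman (1981) and Filipović (1999) are earlier cases in which an economic consistency requirement restricts functional forms.

The closest mathematics concerns maps that send lines into hyperplanes. Graf and Sauer (1924) treated triple systems of lines in the plane. Artstein-Avidan and Slomka (2017) treated maps sending lines in finitely many directions onto lines. Timorin (2012) and Petrushchenko and Timorin (2016) studied smooth maps of the plane that send *every* line into a hyperplane, and proved rationality and classification theorems for them. Our Wronskian and duality arguments are adapted from Timorin's. The regularity argument uses a device of Járai (2005), and Lemma 3 is a variant of the classical theorem on separately rational functions (Palais, 1978).

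What we add to that work is a sharp count for arbitrary sets of directions in any dimension. It needs only one derivative and no nondegeneracy of the map. We also obtain global rationality from dispersion alone, and derive the consequences for homogeneity and estimation.

### 1.2 The models

The state $X_t$ takes values in an open convex set $U\subset\mathbb R^q$, $q\ge2$, and $F_t\in\mathbb R^k$ is a vector of factors. Excess returns follow

$$y_{i,t}=a_{i,0}(\beta_i^\top X_{t-1})+F_t^\top a_i(\beta_i^\top X_{t-1})+\epsilon_{i,t},\qquad i=1,\dots,p. \tag{1.1}$$

Each index $\beta_i$ is a unit vector whose first nonzero coordinate is positive, so distinct indices are not parallel. The errors may be GARCH processes. Ke, Lian and Zhang (2022) study the case $F_t=X_t$.

We call $(\beta,c)$ the *type* of an asset, where $c=(a_0,a^\top)^\top$ is a $C^1$ curve from $\beta^\top U$ to $\mathbb R^{k+1}$. Types are drawn independently from a law $\Pi$. No group structure is assumed.

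Let $\mu(x)$ and $\Omega(x)$ be the conditional mean and covariance of the factors at state $x$. Let $A(x)$ have rows $a_i(\beta_i^\top x)^\top$. The conditional covariance matrix of returns is

$$A(x)\Omega(x)A(x)^\top+\operatorname{diag}(\sigma^2_{1,t},\dots,\sigma^2_{p,t}).$$

Write $S_p(x)$ for the largest conditional Sharpe ratio among portfolios of the $p$ assets. The following is the usual pricing dichotomy. Its conditions, listed in Appendix A, ask mainly for locally bounded curves, pervasive factors and uncorrelated errors.

**Proposition 1.** *Under (C1)–(C2), exactly one of the following holds.*

*(i) For every $x$ in some ball, $\sqrt p/S_p(x)=O_P(1)$.*

*(ii) There is a continuous $\nu:U\to\mathbb R^k$ such that $\Pi$-almost every type satisfies*

$$c(\beta^\top x)^\top\Lambda(x)=0\quad\text{for all }x\in U,\qquad \Lambda=(1,\nu^\top)^\top. \tag{1.2}$$

*In case (ii), $S_p^2\le(\mu-\nu)^\top\Omega^{-1}(\mu-\nu)$ for every $p$.*

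In case (ii) we call the market *arbitrage-free*. The *pricing function* $\nu$ is the risk-neutral mean of the factors, and $\mu-\nu$ is the risk premium.

**Remark 1.** If the factors are themselves correctly priced excess returns, then $\nu=0$ and (1.2) says only that $a_0=0$. Our results constrain models in which $\nu$ varies with the state. Examples are models with non-traded factors, and models written in factor innovations, where $a_0$ is the conditional expected return.

**Remark 2.** Without a riskless asset, the pricing equation is $a_0+a^\top\nu(x)=r(x)$, where $r$ is a zero-beta rate. This is (1.2) for the vectors $(a_0,a^\top,-1)^\top$ and $(1,\nu^\top,r)^\top$. The results of Section 2 then apply with $k+1$ in place of $k$.

## 2 Structure of arbitrage-free models

Let $\mathcal C$ be any family of types satisfying (1.2), and put $N_k=k(k+1)/2$. Let $d_\beta(x)$ be the dimension of the span of the vectors $c(\beta^\top x)$, over the types in $\mathcal C$ with index $\beta$. We use three definitions.

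- **Transcendental.** The function $\nu$ is transcendental if no nonzero vector of polynomials $g$ satisfies $g(x)^\top\Lambda(x)=0$ on a ball. For analytic $\nu$, this means that $1,\nu_1,\dots,\nu_k$ are linearly independent over the rational functions.

- **Generated.** A type is *smoothly generated* on a ball $V$ if $c(u)=\sum_l\lambda_l(u)g_l(u)$ on $\beta^\top V$, where the $\lambda_l$ are scalar $C^1$ functions, the $g_l$ are $C^\infty$, and each $(\beta,g_l)$ satisfies (1.2) on $V$. It is *polynomially generated* if the $g_l$ can be taken to be polynomials. The $\lambda_l$ are portfolio weights that depend on the asset's own index. Such weights always preserve (1.2), so no theorem can exclude them.

- **Dispersed.** The family is dispersed if, for every $x\in U$ and every set $S$ of at most $N_k$ indices, the loadings $a(\beta^\top x)$ of the types with $\beta\notin S$ span $\mathbb R^k$. Under (C1), this holds whenever the law of $\beta$ has no atoms. It can also hold with finitely many groups.

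**Theorem 1 (Transcendental case).** *If $\nu$ is transcendental, then*

$$\sum_\beta d_\beta(x)\le \frac{k(k+1)}2\qquad\text{for every }x\in U. \tag{2.1}$$

*In particular, if there is a state at which no curve in $\mathcal C$ vanishes, then $\mathcal C$ has at most $k(k+1)/2$ indices. For all $k\ge1$ and $q\ge2$, some arbitrage-free market with transcendental $\nu$ and nowhere vanishing curves has exactly this many.*

In the situation of Theorem 1, the law of $\beta$ has finite support. The index groups therefore have fixed gaps and fixed limiting shares. These properties, which homogeneity pursuit assumes, become conclusions.

The theorem also restricts the curves. Near any state where the sum in (2.1) is locally maximal, every $d_\beta$ is constant, by lower semicontinuity. All assets are there generated by at most $N_k$ basic curves. In the setting of Remark 2, two assets in a group with $d_\beta=1$ have identical curves, because their last coordinates agree.

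**Theorem 2 (General case).** *For any $\nu$, every ball in $U$ contains a ball $V$ for which there are sets of indices $S_1\subset S_2$, with $|S_1|\le k$ and $|S_2|\le k(k+1)/2$, such that:*

*(i) every type with $\beta\notin S_1$ is smoothly generated on $V$;*

*(ii) every type with $\beta\notin S_2$ is polynomially generated on $V$.*

*Neither bound can be lowered.*

Thus, locally and apart from the weights $\lambda_l$, at most $k$ groups can carry curves of finite smoothness.

**Theorem 3 (Dispersed case).**

*(i) If $\mathcal C$ is dispersed, there are polynomials $R_0,\dots,R_k$ of degree at most $k(k-1)/2$ such that $R_0$ has no zero in $U$ and*

$$\nu_j=R_j/R_0\quad\text{on }U,\qquad j=1,\dots,k.$$

*Every type is polynomially generated on all of $U$.*

*(ii) More generally, let each asset have a $C^\infty$ coefficient vector $c:U\to\mathbb R^{k+1}$ that is orthogonal to $\Lambda$ and constant along its own nonzero subspace $K\subset\mathbb R^q$. Suppose that, at every state and for every nonzero homogeneous polynomial $\varphi$ of degree at most $N_k$, the loadings of the assets with $\varphi|_K\not\equiv0$ span $\mathbb R^k$. Then $R_0\nu_j=R_j$ on $U$, for polynomials of degree at most $k(k-1)/2$ with $R_0\not\equiv0$.*

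Part (ii) shows that single indices are not essential. It suffices that each asset ignores one direction of the state, and that the ignored directions are diverse.

The degree bound is attained for $k\le3$; we do not claim this for larger $k$. For $k=q=2$, take $\nu(x)=x$ and $c(u)=(-u,\beta^\top)^\top$. For $k=3$, $q=2$ and $0\notin U$, take Togliatti's cubic $\nu=(x_1^3,x_2^3,x_1x_2)^\top$ and $c(u)=(-u^3,\beta_1^3,\beta_2^3,3u\beta_1\beta_2)^\top$. In both cases let $\beta$ be uniformly distributed.

When $k=q$, the model can be written down explicitly.

**Corollary 1.** *Let the market be arbitrage-free and satisfy (C1). Suppose $k=q$, the index has a density on the sphere, and the Jacobian of $\nu$ is nonsingular at some state. Then there is an invertible matrix $D$ such that $\Lambda(x)$ is proportional to $D(1,x^\top)^\top$, and almost every type has the form*

$$c(u)=\lambda(u)\,D^{-\top}(-u,\beta^\top)^\top .$$

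The $q+1$ unknown curves of each asset then reduce to one scalar curve.

## 3 Estimation procedure

Theorem 3 turns the estimation of $\nu$ into the search for a null vector. Fix a closed cube $B\subset U$ in which the state is regularly observed, and suppose the curves have $s\ge1$ bounded derivatives. Divide $B$ into cubes of side $h\asymp(n^{-1}\log^2n)^{1/q}$, and put

$$\varepsilon_n=(np)^{-1/2}+h^s.$$

**Stage 1 (Initial estimation).** Within each small cube, regress $y_{i,t}$ by least squares on the products of $(1,F_t^\top)$ with the monomials in $X_{t-1}$ of degree less than $s$. This estimates $c_i(\beta_i^\top x)$ for $x\in B$. Denote the estimate by $\tilde c_i(x)$ when it uses $t\le n/2$, and by $\hat c_i(x)$ when it uses $t>n/2$.

**Stage 2 (Degree selection).** Let $b_d(x)$ list the monomials of degree at most $d$. For $d=0,\dots,k(k-1)/2$, form

$$\hat G_d=\frac1p\sum_{i=1}^p\int_B\{\tilde c_i(x)\otimes b_d(x)\}\{\hat c_i(x)\otimes b_d(x)\}^\top dx .$$

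Let $\hat d$ be the least $d$ for which the smallest singular value of $\hat G_d$ is at most $\varepsilon_n^{1/2}$.

**Stage 3 (Final estimation).** Read the corresponding unit right singular vector as the coefficients of polynomials $\hat R_0,\dots,\hat R_k$. Put $\hat\nu_j=\hat R_j/\hat R_0$. If any step is undefined, put $\hat\nu=0$.

The procedure estimates neither the indices nor the groups.

## 4 Asymptotic properties

**Theorem 4 (Parametric rate).** *Fix an arbitrage-free population $\Pi$ whose correctly priced types of positive relevance are dispersed, meaning that $E\{aa^\top 1(\beta\notin S)\}$ is nonsingular at every state whenever $|S|\le N_k$. Assume (C1)–(C5). As $n,p\to\infty$, for every compact $K\subset U$,*

$$\sup_{x\in K}\|\hat\nu(x)-\nu(x)\|=O_P\left\{(np)^{-1/2}+(n^{-1}\log^2n)^{s/q}\right\}.$$

*If $s>q$ and $p\le n$, the rate is $(np)^{-1/2}$.*

The set $K$ need not meet $B$. Prices at extreme states are determined by returns at ordinary ones.

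**Remark 3.** Two standard two-point comparisons put this rate in context. Take independent standard normal errors, and a state with bounded support and bounded density.

First, replacing every $a_0$ by $a_0-\theta^\top a$ shifts $\nu$ by $\theta$, at a Kullback–Leibler cost $O(np\|\theta\|^2)$. So the rate $(np)^{-1/2}$ cannot be improved uniformly over such shifts.

Second, consider $k$ homogeneous groups, with $a=e_j$ and $a_0=-f_j$ in group $j$. Then $\nu_j(x)=f_j(\beta_{(j)}^\top x)$, with $f_j$ unrestricted. Adding to $f_1$ a bump of width $b$ and height $b^s$ costs $O(npb^{2s+1})$. Hence no estimator beats $(np)^{-s/(2s+1)}$ uniformly at a given state, even if the groups and indices are known. The parametric rate in Theorem 4 is due to heterogeneity.

## 5 Conclusion

In a dynamic factor model with individual indices, grouping and pricing are not separate modelling choices. A transcendental pricing function permits at most $k(k+1)/2$ active indices at each state. Dispersed indices force a rational pricing function. A specification that violates these restrictions has Sharpe ratios growing at least like $\sqrt p$ on an open set of states.

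The results treat the model as exact and do not restrict the GARCH parameters. Their stability under approximate index structure remains open.

## Appendix A. Assumptions and notations

**(C1)** The types are independent with law $\Pi$, and independent of the process $(X_t,F_t)$. On each compact subset of $U$, $c(\beta^\top x)$ and $c'(\beta^\top x)$ are bounded uniformly over types. The matrix $H(x)=E\{a(\beta^\top x)a(\beta^\top x)^\top\}$ is nonsingular for all $x\in U$.

**(C2)** Given the past, $F_t$ has mean $\mu(X_{t-1})$ and positive definite covariance $\Omega(X_{t-1})$. Given the types, the errors are independent of the process $(X_t,F_t)$. They form a martingale difference sequence with conditional covariance $\operatorname{diag}(\sigma^2_{i,t})$, where $\sigma_{i,t}>0$, and $E(\epsilon_{i,t}^2\mid\text{types})\le C$.

**(C3)** The derivatives of $c$ up to the integer order $s\ge1$ are bounded on $\beta^\top B$, uniformly over types.

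**(C4)** The factors are bounded. Given $\{(X_l,F_l):l\le t-2\}$, the pair $(X_{t-1},F_t)$ has a density bounded below by a positive constant on $B\times B'$, for a fixed cube $B'$. Under the same conditioning, $X_{t-1}$ has a density bounded above by a constant on $B$.

**(C5)** $E(\epsilon_{i,t}^4\mid\text{types})\le C$.

Conditions (C3)–(C5) are used only for Theorem 4. If $F_t=X_t$ is a bounded Markov chain, (C4) holds when the transition density is bounded, and is bounded away from zero for transitions into $B$.

Put $m=k+1$. A *ball* is nonempty and open. Two vectors are *parallel* if all their $2\times2$ minors vanish. A nonzero polynomial vector is *primitive* if its entries have no nonconstant common factor. The *cross product* of $k$ vectors in $\mathbb R^m$ is the vector of their signed $k\times k$ minors. We use three elementary facts.

**(F1)** A polynomial vector that is parallel to a primitive vector $R$ on a ball is a polynomial multiple of $R$. This follows from unique factorisation.

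**(F2)** If $M$ has full row rank and $P$ is its vector of maximal minors, then

$$\ker M=\ker L(P)=\text{column space of }G(P),$$

where the entries of $L(P)$ and $G(P)$ are fixed linear forms in $P$. This is Cramer's rule.

**(F3)** Let $Z(u)$ be a matrix of polynomials in one variable. There are polynomial vectors $g_l$ with $Zg_l=0$ such that every $C^1$ solution of $Z(u)c(u)=0$ on an interval equals $\sum_l\lambda_lg_l$, with $\lambda_l\in C^1$.

To prove (F3), write the Smith form $Z=Z_1\Delta Z_2$, with $Z_1,Z_2$ unimodular. The coordinates of $Z_2c$ that correspond to nonzero diagonal entries of $\Delta$ vanish off a finite set, hence everywhere. Take the $g_l$ to be the remaining columns of $Z_2^{-1}$.

**Proof of Proposition 1.** Evaluating curves at $\beta^\top x$, put

$$\nu=-H^{-1}E(aa_0),\qquad \alpha=a_0+a^\top\nu,\qquad \kappa=E\alpha^2.$$

Then $\nu$ and $\kappa$ are continuous, and $E(\alpha a)=0$.

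If $\kappa\equiv0$, then for almost every type $\alpha$ vanishes on a countable dense set, hence on $U$. The mean return vector is then $A(\mu-\nu)$, and the Cauchy–Schwarz inequality gives the bound on $S_p$.

Otherwise $\kappa>0$ on a ball. At a state in that ball, the portfolio $w_i=\alpha_i/p$ has mean $\kappa+o_P(1)$, factor exposure $O_P(p^{-1/2})$ and idiosyncratic variance $O_P(p^{-1})$. This gives (i). ∎

## Appendix B. Proofs of Theorems 1 and 2

For a field of subspaces $E(x)\subset\mathbb R^m$ of constant dimension, let $Q(x)$ be the orthogonal projector onto $E(x)^\perp$. For a ball $W$, put

$$\mathcal N_\beta^W(u)=\bigcap\{E(x):x\in W,\ \beta^\top x=u\},$$

and let $\Psi_\beta(u)$ be the orthogonal projector onto this space.

**Lemma 1.** *Let $Q$ be continuous on a ball, and let $\mathcal B$ be a finite set of indices. There is a sub-ball $W$ such that each $\beta\in\mathcal B$ has an open dense set $I_\beta\subset\beta^\top W$ with the following property. For each $u_0\in I_\beta$, there are points $x_1,\dots,x_r\in W$ with $\beta^\top x_j=u_0$, and a $C^\infty$ map $\Phi$, such that*

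$$\Psi_\beta(u)=\Phi\{Q(x_1'),\dots,Q(x_r')\} \tag{B.1}$$

*whenever each $x_j'$ is close to $x_j$ and $\beta^\top x_j'=u$. In particular, $\Psi_\beta$ is as smooth on $I_\beta$ as $Q$ is.*

*Proof.* Let $n_\beta(W)=\min_u\dim\mathcal N^W_\beta(u)$. This integer cannot decrease when $W$ shrinks. Choose $W$ to maximise $\sum_{\beta\in\mathcal B}n_\beta(W)$. Then each $n_\beta$ takes the same value on all sub-balls of $W$.

Let $I_\beta$ be the set on which $\dim\mathcal N_\beta^W(u)=n_\beta$. Every sub-ball $W'$ has a level $u$ with $\dim\mathcal N^W_\beta(u)\le\dim\mathcal N^{W'}_\beta(u)=n_\beta$. Hence $I_\beta$ is dense.

For $u_0\in I_\beta$, choose finitely many $x_j$ on the level $u_0$ with $\bigcap_jE(x_j)=\mathcal N^W_\beta(u_0)$. Select $m-n_\beta$ independent rows from the matrices $Q(x_j)$. They remain independent at nearby points $x_j'$ on a common level $u$. Their kernel contains $\mathcal N_\beta^W(u)$ and has dimension $n_\beta$, so it equals $\mathcal N^W_\beta(u)$.

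Thus $I_\beta$ is open. Also, the projector onto the kernel of independent rows is a smooth function of those rows, which gives (B.1). ∎

**Lemma 2.** *Every ball in $U$ contains a ball $V$ for which there are indices $\gamma_1,\dots,\gamma_j$, with $j\ge0$, and integers $k\ge\rho_1>\dots>\rho_j>\rho\ge0$, such that:*

*(a) $d_{\gamma_l}(x)\le\rho_l$ on $V$;*

*(b) the types with all other indices span a $\rho$-dimensional space $E(x)\subset\Lambda(x)^\perp$, and its projector $Q$ is $C^\infty$ on $V$.*

*If $\mathcal C$ is dispersed, then $j=0$ and $\rho=k$.*

We call the types in (b) the *core*.

*Proof.* **Step 1: removing indices.** The dimension of the span of a family of types is lower semicontinuous in $x$, and is at most $k$. Shrink the ball until it is constant.

Suppose that deleting all types with one index lowers this dimension throughout some sub-ball. Record that index as $\gamma_l$ and the dimension before deletion as $\rho_l$. Delete those types, pass to the sub-ball, and repeat. The process stops after at most $k$ deletions, and (a) holds. For a dispersed family, no deletion occurs.

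Let $E(x)$ be the final span and $\rho$ its dimension. If $\rho=0$, we are done. Otherwise, for each index $\gamma$, the remaining types with indices other than $\gamma$ span $E(x)$ on an open dense set.

Choose $\rho$ types that form a basis at some point. For each of their indices, choose a further basis that avoids this index. On a smaller ball, all of these are bases at every point. Hence $Q$ is $C^1$.

Let $\mathcal B$ be the finite set of indices used, and take $W$ from Lemma 1. Each $\beta\in\mathcal B$ is avoided by one of the bases, so

$$E(x)=\sum_{\gamma\in\mathcal B\setminus\{\beta\}}\mathcal N^W_\gamma(\gamma^\top x),\qquad x\in W,\ \beta\in\mathcal B. \tag{B.2}$$

**Step 2: gaining derivatives.** Every $\Psi_\gamma$ is $C^1$ on $I_\gamma$. Suppose they are all $C^n$, with $n\ge1$. Fix $\beta\in\mathcal B$ and $u_0\in I_\beta$.

For $\gamma\ne\beta$, the function $\gamma^\top x$ is a nonconstant affine function on the level $\beta^\top x=u_0$. We may therefore move the points in (B.1) slightly within this level, so that $\gamma^\top x_j\in I_\gamma$ for all $\gamma\neq\beta$ and all $j$. By (B.2), near each $x_j$ the matrix $Q(x)$ is a smooth function of the matrices $\Psi_\gamma(\gamma^\top x)$, $\gamma\ne\beta$. Indeed, it is the projector orthogonal to $\rho$ independent columns selected from them.

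Choose $w\perp\beta$ with $\gamma^\top w\ne0$ for all $\gamma\in\mathcal B\setminus\{\beta\}$. Put $x_j'=x_j+(u-u_0)\beta+tw$ in (B.1). Each entry $f$ of $\Psi_\beta$ then satisfies, for $(u,t)$ near $(u_0,0)$,

$$f(u)=\Theta\{f_1(z_1),\dots,f_L(z_L)\},\qquad z_l=z_l^0+\alpha_lu+b_lt,\quad b_l\ne0,$$

where $\Theta$ is $C^\infty$ and each $f_l$ is $C^n$. Differentiating in $u$ gives

$$f'(u)=\sum_lH_l(u,t)f_l'(z_l),\qquad H_l\in C^n.$$

Integrate against a smooth function $\phi(t)$ with small support and integral one. In the $l$th term, substitute $z=z_l$. This yields

$$f'(u)=\sum_l\frac1{|b_l|}\int\phi(t_l)H_l(u,t_l)f_l'(z)\,dz,\qquad t_l=\frac{z-z_l^0-\alpha_lu}{b_l}.$$

The factor $f_l'(z)$ no longer involves $u$, so the right side is $C^n$ in $u$. Thus every $\Psi_\beta$ is $C^{n+1}$ on the same set $I_\beta$.

By induction, all $\Psi_\beta$ are $C^\infty$ on $I_\beta$. By (B.2), $Q$ is $C^\infty$ on the nonempty open set $\{x\in W:\beta^\top x\in I_\beta\text{ for all }\beta\in\mathcal B\}$. ∎

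**Lemma 3.** *Let $P_1(x,y)$ and $P_2(x,y)$ be continuous, nowhere zero and parallel on a product of balls $W_1\times W_2$. Suppose $P_1$ is polynomial in $y$ of degree at most $\delta$ for each $x$, and $P_2$ is polynomial in $x$ for each $y$. Then both are parallel to one primitive polynomial vector in $(x,y)$.*

*Proof.* Choose $y_1,\dots,y_L\in W_2$ such that no nonzero polynomial of degree at most $2\delta$ vanishes at all of them. Consider a vector $T(y)$ of polynomials of degree at most $\delta$. The conditions that $T(y_l)$ be parallel to $P_2(x,y_l)$, for all $l$, form a homogeneous linear system in the coefficients of $T$. The matrix of this system is polynomial in $x$.

For each $x\in W_1$, the system has the nonzero solution $P_1(x,\cdot)$. It therefore has a nonzero solution over the field of rational functions of $x$. Clearing denominators gives a polynomial solution $T(x,y)$.

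For $x\in W_1$, the $2\times2$ minors of $T(x,\cdot)$ and $P_1(x,\cdot)$ have degree at most $2\delta$ and vanish at every $y_l$. Hence they vanish identically. Dividing $T$ by the greatest common divisor of its entries preserves parallelism on a dense set, and so everywhere by continuity. ∎

Write $\partial_v^jQ(x)$ for the $j$th derivative of $Q(x+tv)$ at $t=0$. It is a homogeneous polynomial of degree $j$ in $v$.

**Lemma 4.** *Let $\dim E(x)=\rho\le k$, and let $Q$ be $C^\infty$ on a ball. There are a sub-ball $V$, an integer $0\le e\le\rho$, and a matrix $M(x,v)$ made of $m-\rho+e$ selected rows of the matrices $\partial_v^jQ(x)$, with the following properties. Here $P(x,v)$ is the vector of maximal minors of $M(x,v)$.*

*(a) For $x\in V$, $\ker M(x,v)\subset E(x)$, and $P(x,\cdot)$ is nonzero and homogeneous of degree $\delta\le e(e+1)/2$.*

*(b) On $V\times\mathbb R^q$, $P$ is parallel to a primitive polynomial vector $T(x,v)$.*

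*(c) On some nonempty open set $\mathcal O\subset V\times\mathbb R^q$, we have $P\neq0$ and $T\ne0$, and $\ker M(x+tv,v)$ is locally constant in $t$.*

*(d) If a vector $c$ lies in $E(x+tv)$ for all small $t$, then $M(x,v)c=0$.*

*Proof.* Let $r_j(x,v)$ be the rank of the matrix obtained by stacking $Q,\partial_vQ,\dots,\partial_v^jQ$. Choose $(x_0,v_0)$ to maximise $r_0+\dots+r_{\rho+1}$. By lower semicontinuity, these ranks are constant nearby, and we may take $v_0\ne0$.

Since $r_0=m-\rho$ and $r_j\le m$, there is a first $J\le\rho$ with $r_{J+1}=r_J$. Put $e=r_J-r_0$. Form $M$ from $r_0$ rows of $Q$ and $r_j-r_{j-1}$ rows of order $j$, for $1\le j\le J$, all independent at $(x_0,v_0)$. Each of the orders $1,\dots,J$ occurs, so the sum $\delta$ of the orders is at most $1+\dots+e$. This gives (a) for $x$ near $x_0$.

Part (d) follows by differentiating $Q(x+tv)c=0$.

Near $(x_0,v_0)$, the rows of $\frac d{dt}M(x+tv,v)$ have order at most $J+1$. They therefore lie in the row space of $M(x+tv,v)$. So this row space is locally constant in $t$.

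Take a small $\tau>0$. For $x$ near $x_0$ and $y$ near $x_0+\tau v_0$, it follows that $P(x,y-x)$ and $P(y,y-x)$ are nonzero and parallel. The first is polynomial in $y$, of degree at most $\delta$. The second is polynomial in $x$.

Lemma 3 and the substitution $y=x+v$ give a primitive $T(x,v)$. It is parallel to $P(x,v)$ for all $x$ in a ball $V$ around $x_0$ and, for each such $x$, all $v$ in an open set. Both vectors are polynomial in $v$, so they are parallel for all $v$. This proves (b). For (c), remove the zero set of $T$ from a small neighbourhood of $(x_0,v_0)$. ∎

By (d), every core type satisfies

$$M(x,v)\,c(\beta^\top x)=0\qquad\text{for }x\in V,\ v\perp\beta. \tag{B.3}$$

**Proof of Theorem 1.** Suppose (2.1) fails at some state. Finitely many types witness the failure, so it fails throughout a ball. Apply Lemmas 2 and 4 within that ball.

Suppose $e<\rho$, and take $(x_0,v_0)\in\mathcal O$. By (F2), some column of $G\{T(x,v_0)\}$ is a nonzero polynomial vector that lies in $E(x)\subset\Lambda(x)^\perp$ for $x$ near $x_0$. This contradicts transcendence.

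Hence $e=\rho$, and $M$ is square. For fixed $x\in V$, $\det M(x,v)$ is a nonzero polynomial in $v$ of degree at most $\rho(\rho+1)/2$.

For a core index $\beta$, choose $d_\beta(x)$ independent vectors $c(\beta^\top x)$. Complete them to the columns of an invertible matrix $D$. By (B.3), $d_\beta(x)$ columns of $M(x,v)D$ vanish on $\beta^\perp$. Each of these columns is therefore divisible by $\beta^\top v$, and $(\beta^\top v)^{d_\beta(x)}$ divides $\det M(x,v)$.

Distinct indices give coprime linear factors. Consequently

$$\sum_\beta d_\beta(x)\le\frac{\rho(\rho+1)}2+\rho_1+\dots+\rho_j\le\frac{k(k+1)}2,$$

which is a contradiction.

For sharpness, put $s_j=2^j-1$ and $\theta_j=(s_j,s_j^2,0,\dots,0)^\top$ for $0\le j\le k$. Let $\Lambda_j(x)=\exp(\theta_j^\top x)$, so that $\Lambda_0=1$. Exponentials with distinct exponents are linearly independent over the polynomials, so $\nu$ is transcendental.

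Let $e_0,\dots,e_k$ be the coordinate vectors of $\mathbb R^m$. For $i<j$, define

$$\beta_{ij}=\frac{\theta_j-\theta_i}{\|\theta_j-\theta_i\|},\qquad c_{ij}(u)=e_j-\exp(\|\theta_j-\theta_i\|u)\,e_i. \tag{B.4}$$

These types satisfy (1.2) and never vanish. Their $N_k$ indices are distinct, because the sums $s_i+s_j$ are distinct. The uniform law on them satisfies (C1). ∎

**Proof of Theorem 2.** Apply Lemmas 2 and 4, and put $S_1=\{\gamma_1,\dots,\gamma_j\}$. Then $|S_1|\le k-\rho$.

Let $m_\beta(x)$ be the largest exponent such that $(\beta^\top v)^{m_\beta(x)}$ divides every entry of $P(x,\cdot)$. Then $\sum_\beta m_\beta(x)\le\delta$. For a sub-ball $W$, put $m_\beta(W)=\min_{x\in W}m_\beta(x)$.

Choose $W$ to maximise $\sum_\beta m_\beta(W)$. Each $m_\beta(W)$ is then unchanged on passing to sub-balls. Put $S_2=S_1\cup\{\beta:m_\beta(W)>0\}$, so that

$$|S_2|\le k-\rho+\rho(\rho+1)/2\le N_k .$$

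Let $\beta\notin S_2$. Then $m_\beta(x)=0$ on a dense subset of $W$, so $P\ne0$ on an open dense subset of $W\times\beta^\perp$. Since $T$ is primitive, it does not vanish identically on $\mathbb R^q\times\beta^\perp$. Hence $P$ and $T$ are both nonzero on an open dense set $\mathcal Z\subset W\times\beta^\perp$.

By (B.3), (F2) and continuity, every type with index $\beta$ satisfies

$$L\{T(x,v)\}\,c(\beta^\top x)=0\qquad\text{on }W\times\beta^\perp. \tag{B.5}$$

Write $x=u\beta+y$ with $y\perp\beta$. For fixed $u$, (B.5) is a polynomial identity in $(y,v)$. Equating coefficients turns it into $Z(u)c(u)=0$, for a polynomial matrix $Z$. By (F3), $c=\sum_l\lambda_lg_l$ with polynomial curves $g_l$ that also satisfy (B.5).

On $\mathcal Z$, this gives $g_l(\beta^\top x)\in\ker M(x,v)\subset E(x)$. By continuity, $g_l(\beta^\top x)\in E(x)\subset\Lambda(x)^\perp$ on all of $W$. This proves (ii) on $W$ and on all its sub-balls.

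For (i), it remains to treat the finite set $\mathcal B=S_2\setminus S_1$. Apply Lemma 1 within $W$, and choose $V$ in the resulting ball so that $\beta^\top V\subset I_\beta$ for all $\beta\in\mathcal B$. The columns of $\Psi_\beta$ are $C^\infty$ curves that satisfy (1.2) on $V$. Every type with index $\beta$ satisfies $c=\Psi_\beta c$, so it is smoothly generated.

Example (B.4) shows that the bound on $S_2$ cannot be lowered. Indeed, a nonzero polynomially generated type would contradict transcendence.

For $S_1$, take the $k$ groups of Remark 3, with distinct indices. Let $f_j'$ be Hölder continuous of order $\alpha_j$, and of no higher order on any interval, where $0<\alpha_1<\dots<\alpha_k<1$. Weierstrass functions have this property.

Suppose $g^\top\Lambda=0$ on a piece of the level $\beta_{(j)}^\top x=u$. Restrict to a segment in this level that is orthogonal to none of the other indices. Among the terms $g_l f_l$ with $l\ne0,j$ and $g_l\ne0$, the least regular one could not be cancelled. So all these $g_l$ vanish, and $g_0=-g_jf_j(u)$. Since $f_j$ is smooth on no interval, every $C^\infty$ curve of such vectors is zero. Hence none of the $k$ types is smoothly generated on any ball. ∎

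## Appendix C. Proofs of Theorem 3 and Corollary 1

We treat both parts of Theorem 3 together. In part (i), put $K=\beta^\perp$ and regard $c$ as a function of $x$. A nonzero form of degree at most $N_k$ vanishes on at most $N_k$ hyperplanes, so dispersion implies the spanning condition of part (ii).

Put $E(x)=\Lambda(x)^\perp$. Locally this space is spanned by $k$ of the vectors $c$, so $\Lambda$ is continuous. Its projector is $C^\infty$ on some ball: by Lemma 2 in part (i), and by hypothesis in part (ii). Apply Lemma 4 with $\rho=k$, and write $\mathcal G(x,v)=G\{T(x,v)\}$.

**Step 1: local rationality.** Fix $x\in V$ with $T(x,\cdot)\not\equiv0$. For $v$ in an open dense set, the columns of $\mathcal G(x,v)$ span $\ker M(x,v)\subset\Lambda(x)^\perp$. Let $\mathcal S(x)$ be the span of these columns over all $v$. By continuity, $\mathcal S(x)\subset\Lambda(x)^\perp$, and $\mathcal S(x)$ contains $\ker M(x,v)$ whenever $P(x,v)\ne0$.

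By Lemma 4(d), $\mathcal S(x)$ contains $c(x)$ for every asset such that $P(x,\cdot)$ is not identically zero on its subspace $K$. Apply the spanning condition to a nonzero entry of $P(x,\cdot)$. This gives

$$\mathcal S(x)=\Lambda(x)^\perp. \tag{C.1}$$

Choose $k$ columns, at fixed values of $v$, that are independent at one such $x$. Their cross product is a nonzero polynomial vector, and it is parallel to $\Lambda$ nearby. Removing common factors gives a primitive vector $R$ that is parallel to $\Lambda$ on a ball.

**Step 2: continuation.** Let $O$ be the interior of the set on which $R$ and $\Lambda$ are parallel. Suppose $O\ne U$. Since $U$ is connected, some ball $W\subset O$ has a boundary point $z\in U\setminus O$. Let $w$ be the normal to $W$ at $z$.

Apply the spanning condition with $\varphi(v)=w^\top v$. It gives $k$ assets with independent vectors $c_l(z)$, and directions $v_l\in K_l$ with $w^\top v_l\ne0$. For $x$ near $z$, the vectors $c_l(x)$ remain independent, and each line $x+\mathbb Rv_l$ meets $W$.

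By convexity, $c_l$ is constant on the part of this line that lies in $U$. So the polynomial $t\mapsto c_l(x)^\top R(x+tv_l)$ vanishes on an interval, and hence at $t=0$. Thus $R(x)$ is orthogonal to $k$ independent vectors of $\Lambda(x)^\perp$, and is parallel to $\Lambda(x)$.

This shows that $z\in O$, a contradiction. Therefore $R=R_0\Lambda$ on $U$, with $R_0\not\equiv0$.

**Step 3: the degree.** Choose linear coordinates $x=(t,z)\in\mathbb R\times\mathbb R^{q-1}$ such that $\mathcal O$ contains a point $((t_0,z_0),(1,0))$. For $\xi,\eta\in\mathbb R^{q-1}$, consider the line $t\mapsto(t,\xi+t\eta)$, and put

$$\tilde{\mathcal G}(\xi,\eta)=\mathcal G\{(t_0,\xi+t_0\eta),(1,\eta)\}.$$

Take $(t,\xi,\eta)$ near $(t_0,z_0,0)$, and let $x=(t,\xi+t\eta)$. By Lemma 4(c), the columns of $\tilde{\mathcal G}(\xi,\eta)$ span $\ker M\{x,(1,\eta)\}$.

The nearby lines through $x$ have parameters $(\xi-t\zeta,\eta+\zeta)$. The kernel of $M(x,v)$ depends only on the direction of $v$. Also, since $\mathcal G$ is polynomial, its columns over any open set of $v$ span $\mathcal S(x)$. By (C.1), the columns of $\tilde{\mathcal G}(\xi-t\zeta,\eta+\zeta)$, for small $\zeta$, therefore span $\Lambda(x)^\perp$.

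Expanding in $\zeta$, the same space is spanned by the columns of

$$(\nabla_\eta-t\nabla_\xi)^\alpha\,\tilde{\mathcal G}(\xi,\eta),$$

where $\alpha$ ranges over multi-indices. These columns are polynomials in $t$ of degree at most $|\alpha|$.

Let $r_j$ be the rank of the columns with $|\alpha|\le j$. Pass to an open set of $(t,\xi,\eta)$ on which $r_0,\dots,r_k$ are constant. We have $r_0\ge1$, since otherwise all the columns would vanish there. If $r_{j+1}=r_j$, differentiation shows that all higher orders lie in the same span, so $r_j=k$. The ranks thus increase strictly until they reach $k$.

We can therefore select $k$ independent columns whose orders sum to at most $0+1+\dots+(k-1)$. For an open set of lines, their cross product is a nonzero polynomial vector in $t$, of degree at most $k(k-1)/2$, that is parallel to $R(t,\xi+t\eta)$.

The common complex zeros of the entries of $R$ have codimension at least two. So on a generic line, the restriction of $R$ is primitive and has degree $\deg R$. By (F1), $\deg R\le k(k-1)/2$. This proves part (ii).

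**Step 4: the remaining claims of part (i).** Every type satisfies $R(u\beta+y)^\top c(u)=0$ for $u\in\beta^\top U$. This is a polynomial identity in $y\perp\beta$.

By (F3), $c=\sum_l\lambda_lg_l$, with polynomial curves satisfying $R(x)^\top g_l(\beta^\top x)=0$. Since $R_0\ne0$ on a dense set, these curves satisfy (1.2) on $U$.

At any given $x\in U$, some $k$ of the vectors $g_l(\beta^\top x)$, taken across types, are independent. By (F1), their cross product is a polynomial multiple of $R$. It is nonzero at $x$. Hence $R(x)\ne0$, and so $R_0(x)\ne0$. ∎

**Proof of Corollary 1.** By Theorem 3, $\nu$ is rational and smooth. Work on a ball where its Jacobian $J$ is invertible, and put $\Gamma(x,v)=J(x)^{-1}\partial_v^2\nu(x)$.

Take a type with $a=a(\beta^\top x)\neq0$. Differentiating (1.2) along $v\perp\beta$ gives $a^\top Jv=0$ and $a^\top\partial^2_v\nu=0$. Thus $a^\top J$ is a nonzero multiple of $\beta^\top$, and $\beta^\top\Gamma(x,v)=0$.

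For each skew-symmetric matrix $S$, the cubic form $\beta\mapsto\beta^\top\Gamma(x,S\beta)$ therefore vanishes on a subset of the sphere of positive measure. So it vanishes identically. Given $v$ and a unit vector $\beta\perp v$, take $S=v\beta^\top-\beta v^\top$. This shows that $\Gamma(x,v)$ is parallel to $v$. Hence $\nu$ maps segments into lines.

The local Möbius–von Staudt theorem states that a diffeomorphism between domains of $\mathbb R^q$, $q\ge2$, that maps segments into lines is projective. So $\Lambda$ is proportional to $D(1,x^\top)^\top$ on a ball, and by rationality on $U$.

Finally, $D^\top c(u)$ is orthogonal to $(1,x^\top)^\top$ for all $x\in U$ with $\beta^\top x=u$. It is therefore a multiple of $(-u,\beta^\top)^\top$. ∎

## Appendix D. Proof of Theorem 4

The hypothesis on $\Pi$ makes the family of correctly priced types dispersed, so Theorem 3(i) applies.

**Step 1: the design.** Rescale a small cube to $[0,1]^q$. The regressors are linearly independent continuous functions on $[0,1]^q\times B'$. So there are finitely many fixed boxes such that any choice of one point from each box gives a Gram matrix bounded below by a positive constant.

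By (C4), every second observation falls in a given box with conditional probability at least of order $h^q$. It falls in the small cube with conditional probability $O(h^q)$. We have $nh^q\asymp\log^2n$, so binomial tail bounds and a union bound apply. With probability tending to one, in each half of the sample, every box and every small cube contains of order $nh^q$ observations.

We work on this event, which depends only on the path of $(X_t,F_t)$. Each fitted value has the form $\sum_tW_t(x)y_{i,t}$. Here $\|W_t(x)\|\le C/(nh^q)$, and $W_t(x)=0$ unless $X_{t-1}$ and $x$ lie in the same small cube. Hence

$$\sum_t\|W_t(x)\|\le C,\qquad \sum_t\|W_t(x)\|^2\le \frac C{nh^q},\qquad\int_B\|W_t(x)\|\,dx\le \frac Cn .$$

The fit reproduces polynomials of degree less than $s$. By (C3), uniformly in $i$ and $x\in B$,

$$\hat c_i(x)-c_i(\beta_i^\top x)=O(h^s)+\sum_{t>n/2}W_t(x)\epsilon_{i,t}, \tag{D.1}$$

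and likewise for $\tilde c_i$. Conditionally on the types and the path, both mean squared errors tend to zero uniformly. By (C5) and Minkowski's inequality, $E\|\tilde c_i(x)\|^4\le C$.

**Step 2: the limit.** By Step 1 and the law of large numbers, $\hat G_d$ converges in probability to

$$G_d=E\int_B\{c(\beta^\top x)\otimes b_d(x)\}\{c(\beta^\top x)\otimes b_d(x)\}^\top dx .$$

By (C1), the kernel of $G_d$ consists of the coefficient vectors of polynomial vectors parallel to $\Lambda$ on $B$. Let $R$ be the primitive vector from Theorem 3, and let $d_0=\deg R$. By (F1), $G_d$ is nonsingular for $d<d_0$. The kernel of $G_{d_0}$ is spanned by the coefficient vector $r_0$ of $R$, which we normalise to unit length.

**Step 3: the rate.** Since $c_i(\beta_i^\top x)^\top R(x)=0$, (D.1) gives

$$\hat G_{d_0}r_0=O_P(h^s)+\frac1p\sum_{i=1}^p\sum_{t>n/2}\omega_{i,t}\epsilon_{i,t},\qquad \omega_{i,t}=\int_B(\tilde c_i\otimes b_{d_0})\,W_t^\top R\,dx .$$

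The vector $\omega_{i,t}$ depends only on the types, the path and the first-half errors. By Step 1, $E\|\omega_{i,t}\|^4\le Cn^{-4}$. By (C2), the summands are uncorrelated. By (C5), each has second moment at most $Cn^{-2}$. Therefore

$$\|\hat G_{d_0}r_0\|=O_P(\varepsilon_n).$$

Together with Step 2, this shows that $\hat d=d_0$ with probability tending to one.

Write the selected singular vector as $\hat r=\chi r_0+r_\perp$, with $r_\perp\perp r_0$ and $|\chi|\le1$. Since $\hat r$ minimises $\|\hat G_{d_0}r\|$ over unit vectors,

$$\|\hat G_{d_0}r_\perp\|\le\|\hat G_{d_0}\hat r\|+\|\hat G_{d_0}r_0\|\le2\|\hat G_{d_0}r_0\| .$$

By Step 2, with probability tending to one, the left side is at least a positive constant times $\|r_\perp\|$. Hence $\hat r=\pm r_0+O_P(\varepsilon_n)$.

By Theorem 3(i), $R_0$ is bounded away from zero on $K$. The stated rate follows. If $s>q$ and $p\le n$, then $h^s=o(n^{-1})=o\{(np)^{-1/2}\}$. ∎

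## References

Artstein-Avidan, S. and Slomka, B. A. (2017). The fundamental theorems of affine and projective geometry revisited. *Communications in Contemporary Mathematics*, 19. arXiv:1604.01762.

Bonhomme, S. and Manresa, E. (2015). Grouped patterns of heterogeneity in panel data. *Econometrica*, 83, 1147–1184.

Chamberlain, G. and Rothschild, M. (1983). Arbitrage, factor structure, and mean-variance analysis on large asset markets. *Econometrica*, 51, 1281–1304.

Filipović, D. (1999). A note on the Nelson–Siegel family. *Mathematical Finance*, 9, 349–359.

Gagliardini, P., Ossola, E. and Scaillet, O. (2016). Time-varying risk premium in large cross-sectional equity data sets. *Econometrica*, 84, 985–1046.

Gibbons, M. R. and Ferson, W. (1985). Testing asset pricing models with changing expectations and an unobservable market portfolio. *Journal of Financial Economics*, 14, 217–236.

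Gorman, W. M. (1981). Some Engel curves. In A. Deaton (ed.), *Essays in the Theory and Measurement of Consumer Behaviour*. Cambridge University Press.

Graf, H. and Sauer, R. (1924). Über dreifache Geradensysteme in der Ebene, welche Dreiecksnetze bilden. *Sitzungsberichte der Bayerischen Akademie der Wissenschaften*, 119–156.

Guo, S., Box, J. and Zhang, W. (2017). A dynamic structure for high dimensional covariance matrices and its application in portfolio allocation. *Journal of the American Statistical Association*, 112, 235–253.

Járai, A. (2005). *Regularity Properties of Functional Equations in Several Variables*. Springer.

Ke, Y., Lian, H. and Zhang, W. (2022). High-dimensional dynamic covariance matrices with homogeneous structure. *Journal of Business & Economic Statistics*, 40, 96–110.

Ke, Z. T., Fan, J. and Wu, Y. (2015). Homogeneity pursuit. *Journal of the American Statistical Association*, 110, 175–194.

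Lian, H., Qiao, X. and Zhang, W. (2021). Homogeneity pursuit in single index models based panel data analysis. *Journal of Business & Economic Statistics*, 39, 386–401.

Palais, R. S. (1978). Some analogues of Hartogs' theorem in an algebraic setting. *American Journal of Mathematics*, 100, 387–405.

Petrushchenko, V. and Timorin, V. (2016). On maps taking lines to plane curves. *Arnold Mathematical Journal*, 2. arXiv:1409.3403.

Ross, S. A. (1976). The arbitrage theory of capital asset pricing. *Journal of Economic Theory*, 13, 341–360.

Su, L., Shi, Z. and Phillips, P. C. B. (2016). Identifying latent structures in panel data. *Econometrica*, 84, 2215–2264.

Timorin, V. (2012). Planarizations and maps taking lines to linear webs of conics. *Mathematical Research Letters*, 19. arXiv:1108.1612.
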